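# COMPUTING LAGRANGIAN-STATIONARY EQUILIBRIA TO HIGH PRECISION IS CLS-COMPLETE FOR ONE ROBUST AGENT WITH TWO BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent with an uncertain model often keeps its costs within budget by adjusting Lagrange multipliers. Recent work identifies the rest points of this adjustment, called Lagrangian-stationary equilibria, and proves that they exist under a robust Slater condition. We determine how hard they are to find for one tabular agent with rectangular polytopal uncertainty and a fixed discount. With tolerances written in binary, the problem is CLS-complete. Hardness holds with two actions, two budgets, a constant Slater margin, and total-variation balls of any fixed rational radius in $(0,1/2]$. It also holds against an action-perturbing adversary. The problem becomes polynomial with one budget, with contamination sets in place of the balls, or with inverse-polynomial tolerances and margin. Stronger conditions on the multiplier are NP-hard. This is so for deciding whether a saddle point exists with one budget, and for approaching a local minimizer of the dual function with two.

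## 1 INTRODUCTION

Take a single warehouse robot with an energy allowance, a collision allowance, and a motion model that is slightly wrong. It can put a price on each allowance, plan against the worst model at those prices, and then correct the prices. With an exact model, the correction descends a convex function and linear programming finds its end point. With an uncertain model, the function need not be convex.

Anonymous (2027), hereafter the source paper, studies this loop in robust constrained Markov games (RCMGs; Chang et al., 2026). It shows that a saddle point of the surrogate Lagrangian can fail to exist. It then introduces Lagrangian stationarity, which describes the fixed points of the idealized multiplier update, and proves existence by Kakutani's theorem. It also shows that anchoring the policy makes a bilinear model of the loop asymptotically stable. These results do not say how much work is needed to reach the new equilibrium.

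We ask three questions. The first is whether the existence theorem can be turned into a polynomial-time algorithm. The second is which features of an instance decide the answer. The third is whether the multiplier can efficiently be made to satisfy more than stationarity. With several agents the problem contains bimatrix Nash equilibrium, so it is PPAD-hard even without budgets or uncertainty (Chen et al., 2009). We therefore study one agent. At a fixed discount, budgets alone and uncertainty alone are then both tractable.

Our contributions are threefold. (1) We prove that computing a Lagrangian-stationary point to high precision is CLS-complete, already for two budgets and total-variation uncertainty. Hardness extends to the source paper's tabular action-perturbation game. (2) We give polynomial algorithms showing that the second budget, the high precision, and the shape of the uncertainty set each matter. In particular, contamination sets admit an exact algorithm for any number of budgets, although they lie inside the total-variation balls of the same radius. (3) We prove NP-hardness for two stronger multiplier conditions: saddle minimality with one budget, and local minimality with two.

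## 2 Related Work

Robust constrained control supplies the problem. The theory of total search supplies the complexity class, and nonsmooth optimization supplies several tools.

Ma et al. (2025) and the source paper exhibit duality gaps under uncertainty. Kitamura et al. (2026) prove that worst-case feasibility is NP-hard for rectangular uncertainty, with a number of constraints that grows with the input. That result does not apply to Lagrangian stationarity, which imposes feasibility at one kernel only and always has a solution under robust Slater. Suilen & Pérez (2026) study the complexity of robust MDPs without budgets. For contamination sets, Zhang et al. (2024) use the fact that robustness acts like a shorter discount. Our exact algorithm starts from that fact.

Fearnley et al. (2022) prove that CLS = PPAD ∩ PLS and that finding a KKT point of a smooth function on the square is complete for it. The class is hard under cryptographic assumptions (Hubáček & Yogev, 2020). The closest precursor of our proof is the mesa construction of Fearnley et al. (2024), developed for quadratic programs. We borrow its plan of taking a maximum of local affine models on four interleaved grids. Their circuit gradient resolves each gate once. Our simulation contains two copies of each gate that can break ties differently, so we control a larger set of slopes. Carrying a wire together with its negation goes back to Goldschlager (1977), and graphs of max, min, and average nodes to Condon (1992).

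For Lipschitz functions, Kornowski & Shamir (2022) prove oracle lower bounds, and Jordan et al. (2023) smooth an explicit circuit gate by gate. We smooth the Bellman operator, as in regularized MDPs (Geist et al., 2019). Our algorithm for a fixed number of budgets combines the accumulating penalties of Borwein & Preiss (1987) with the idea of trapping a stationary point (Bubeck & Mikulincer, 2020). We know of no earlier complexity classification of Lagrangian stationarity.

## 3 Preliminaries

A one-agent RCMG, or robust constrained MDP, has finite states $\mathcal S$, finite actions $\mathcal A$, an initial distribution $\rho$, and a discount $\gamma\in(0,1)$. Throughout, $\gamma$ is a fixed rational and $\Gamma=1/(1-\gamma)$. Rewards satisfy $|R(s,a)|\le1$. There are $J$ costs $C_j(s,a)\in[0,1]$ with budgets $c_j\in[0,\Gamma]$.

Policies $\pi$ are stationary and randomized. A kernel $P$ picks each row independently from a nonempty polytope $\mathcal P(s,a)\subseteq\Delta(\mathcal S)$, given as a projection of a rational linear system. Two standard choices around a nominal kernel $P^0$ are
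$$\{p:\mathrm{TV}(p,P^0(s,a))\le r\}\qquad\text{and}\qquad\{(1-r)P^0(s,a)+rq:\ q\in\Delta(\mathcal S)\}.$$
These are the *total-variation ball* and the *contamination set*. Here $\mathrm{TV}$ is half the $\ell_1$ distance.

**Surrogate Lagrangian.** Let $J_R$ and $J_C$ denote expected discounted sums from $\rho$. The *slack* is $g(\pi,P)=c-J_C(\pi,P)$. For $\lambda\in\mathbb R_+^J$ put
$$\mathcal L(\pi,P,\lambda)=J_R(\pi,P)+\lambda\cdot g(\pi,P),\quad V^{\rm SL}(\pi,\lambda)=\min_P\mathcal L(\pi,P,\lambda),\quad D(\lambda)=\max_\pi V^{\rm SL}(\pi,\lambda).$$
The last two are given by robust Bellman equations (Iyengar, 2005). We call $D$ the *dual function*. A saddle point of $V^{\rm SL}$ is an *Upper-RFNE* in the terminology of Chang et al. (2026). *Robust Slater with margin $\xi$* means that some policy has $g_j\ge\xi$ for all $j$ and all kernels. It implies
$$D(\lambda)\ge\xi\|\lambda\|_1-\Gamma.\tag{1}$$

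**Definition 1 (approximate Lagrangian stationarity).** *A triple $(\pi,P,\lambda)$ with $\lambda\ge0$ is $(\delta,\varepsilon)$-stationary if:*

- *(S1) $V^{\rm SL}(\pi,\lambda)\ge D(\lambda)-\delta$;*
- *(S2) $\mathcal L(\pi,P,\lambda)\le V^{\rm SL}(\pi,\lambda)+\delta$;*
- *(S3) $|\min\{\lambda_j,g_j(\pi,P)\}|\le\varepsilon$ for every $j$.*

At $\delta=\varepsilon=0$ this is the source paper's Definition 1 for one agent. The problem STATIONARY asks for such a triple. Its input is a rational instance and $\xi,\delta,\varepsilon\in(0,1]$, all written in binary. Robust Slater is a promise, and membership in CLS means a polynomial reduction to a CLS problem on inputs that keep the promise.

**The problem we reduce from.** We use Theorems 4.1 and 6.1 of Fearnley et al. (2022). Suppose $f:[0,1]^2\to\mathbb R$ and $\nabla f$ are given by arithmetic circuits that can be evaluated in polynomial time, and both are promised to be $L$-Lipschitz. With $L$ and $\varepsilon_0$ in binary, it is CLS-hard to find $x\in[0,1]^2$ such that
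$$x_j>0\Rightarrow\partial_jf(x)\le\varepsilon_0,\qquad x_j<1\Rightarrow\partial_jf(x)\ge-\varepsilon_0\qquad(j=1,2).\tag{2}$$

## 4 Methodology: Programming the Dual Function

For fixed $(\pi,P)$, the slack is the slope of $\mathcal L$ in $\lambda$. We build an instance in which every nearly optimal pair at $\lambda$ has slack nearly proportional to $\nabla f(\lambda)$. Condition (S3) then becomes (2).

The value of the instance is easy to program. The agent takes maxima, chance takes averages, and a total-variation adversary takes minima by deleting the better of two successors. The slack is harder to control, for two reasons.

First, (S1) and (S2) concern the initial distribution only. A policy could play badly on a branch that nature should avoid, create a tie, and let nature choose that branch. We prevent this by giving every state a tiny initial probability.

Second, both players may mix at ties, independently in different states. Terms that cancel in value need not cancel in slope. We therefore track all possible slopes.

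**Definition 2 (circuits and slope sets).** *A circuit is a sequence of wires, the last being its output. Each wire is a rational affine function of $\lambda$, or has the form $\alpha u+\alpha'v$, $\max(u,v)$, or $\min(u,v)$ for earlier wires $u,v$ and rationals $\alpha,\alpha'$. Given $\tau>0$, its slope set at $\lambda$ is defined as follows.*

- *An affine wire has the singleton of its gradient.*
- *The wire $\alpha u+\alpha'v$ has the Minkowski sum $\alpha\mathcal G_u+\alpha'\mathcal G_v$.*
- *A max or min wire has $\operatorname{conv}(\mathcal G_u\cup\mathcal G_v)$ if $|u(\lambda)-v(\lambda)|\le\tau$. Otherwise it has the slope set of the input attaining the extremum.*

Appendix A.1 turns any circuit into an instance whose slacks follow these sets. Appendix A.2 builds a circuit whose slope set stays near $\nabla f$.

## 5 Results

Sections 5.1 to 5.3 answer the three questions in order. Table 1 summarizes them, and Appendix A contains the proofs.

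Table 1: Complexity for one agent at a fixed discount under robust Slater. Hardness entries hold for total-variation balls.

| task | restriction | complexity |
|---|---|---|
| STATIONARY | $J=2$ | CLS-complete |
| STATIONARY | $J=1$ | polynomial |
| STATIONARY | $1/\delta,1/\varepsilon,1/\xi$ polynomial | polynomial |
| STATIONARY | $J$ fixed; $1/\varepsilon,1/\xi$ polynomial | polynomial |
| exact stationarity | contamination sets | polynomial |
| approach a local minimizer of $D$ | $J=2$ | NP-hard |
| decide whether an Upper-RFNE exists | $J=1$ | NP-hard |

### 5.1 Two budgets make stationarity CLS-complete

**Theorem 1 (completeness).** *Fix rationals $\gamma\in(0,1)$ and $r\in(0,1/2]$. STATIONARY is CLS-complete. It remains hard with two actions, two budgets, Slater margin $\gamma r/64$, and every $\mathcal P(s,a)$ a total-variation ball of radius $r$.*

The source paper's Theorem 3 treats a second model. There nature draws a shift from a finite set as a function of the state, and a fixed map combines it with the agent's action. At an equilibrium, policy and nature are mutual best responses for $\mathcal L$, and feasibility and complementary slackness hold.

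**Corollary 1 (action perturbations).** *In that model, with one agent, two budgets, four actions, two shifts, and a constant Slater margin, it is CLS-hard to find an equilibrium to tolerances given in binary.*

Consider any primal–dual method whose iterations take polynomial time, with or without an anchor. Unless all of CLS is solvable in polynomial time, it cannot reach tolerance $2^{-b}$ on all these instances in a number of iterations polynomial in $b$ and the instance size. This limits how far the geometric convergence of the anchored bilinear model can extend to robust problems.

### 5.2 Fewer budgets, lower precision, or contamination restore tractability

**Theorem 2 (tractable cases).** *Fix $\gamma$ and assume robust Slater with margin $\xi$.*

*(a) For $J=1$, STATIONARY is solvable in polynomial time.*

*(b) For arbitrary $J$, it is solvable in time polynomial in the input length, $1/\delta$, $1/\varepsilon$, and $1/\xi$.*

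*(c) For each fixed $J$, it is solvable in time polynomial in the input length, $1/\varepsilon$, and $1/\xi$.*

*(d) For contamination sets with a common rational $r\in[0,1]$ and arbitrary $J$, a $(0,0)$-stationary triple is computable in polynomial time.*

Part (c) allows exponentially small $\delta$. With two budgets and a constant margin, the hardness therefore requires high precision in the budget condition itself.

### 5.3 Stronger multiplier conditions are NP-hard

An Upper-RFNE requires a globally minimizing multiplier and may not exist. A milder request is a local minimizer of $D$, which exists by continuity and (1).

**Theorem 3 (beyond stationarity).** *Fix $\gamma$ and $r$ as in Theorem 1. The following tasks are NP-hard for two-action instances with total-variation balls of radius $r$ and Slater margin $\gamma r/64$:*

*(a) with one budget, deciding whether an Upper-RFNE exists;*

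*(b) with two budgets, finding a point within $\ell_1$ distance $1$ of a local minimizer of $D$ on $\mathbb R_+^2$.*

Part (b) uses homogeneity in the manner of Ahmadi & Zhang (2022), whose result concerns quadratic programs of growing dimension.

## 6 Conclusion

Passing from saddle points to Lagrangian stationarity restores existence. For one agent it also permits efficient approximation to inverse-polynomial accuracy, given an inverse-polynomial Slater margin. At high precision, two budgets and a small total-variation ball already express every problem in CLS.

These are worst-case statements. The hard instances contain exponentially small numbers, and they do not explain the training collapses observed in the source paper. We leave open the complexity for Kullback–Leibler balls. We also leave open the case of growing $J$ with inverse-polynomial $\varepsilon$ and exponentially small $\delta$.

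## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been machine-checked.

## A PROOFS: WHICH MULTIPLIERS CAN BE COMPUTED

**Setting and notation.** Write $[s]$ for the point mass at $s$ and $\mathbf 1$ for the all-ones vector. In the hardness proofs $r\in(0,1/2]$ is fixed, and $\bot$ is a distinguished state. For a state $x$ and a distribution $q$, put
$$N(x,q)=r[x]+rq+(1-2r)[\bot].$$

### A.1 Simulating a circuit with total-variation balls

**Lemma 1 (worst rows).** *Let $W(\bot)=0$ and $W\ge1/4$ elsewhere. Let $x\ne\bot$, let $q$ be supported outside $\{x,\bot\}$, and suppose $\Delta:=W(x)-\max_{\operatorname{supp}q}W\ge0$. For every $p$ with $\mathrm{TV}(p,N(x,q))\le r$ there is a measure $0\le m\le r[x]+rq$ of mass $r$ such that*
$$p\cdot W-r\,q\cdot W\ \ge\ m(x)\Delta+\tfrac14\mathrm{TV}\big(p,\ m+(1-r)[\bot]\big).\tag{3}$$
*In particular, $rq+(1-r)[\bot]$ minimizes $p\cdot W$ over the ball.*

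*Proof.* The row $p$ removes at most mass $r$ from $N(x,q)$. So the pointwise minimum of $p$ and $r[x]+rq$ has mass at least $r$. Choose $m$ below this minimum with mass exactly $r$.

On $\operatorname{supp}q$, the measure $rq-m$ is nonnegative and has mass $m(x)$. Hence $m\cdot W-rq\cdot W\ge m(x)\Delta$.

The measure $p-m$ is nonnegative with mass $1-r$. Its mass outside $\bot$ equals the distance in (3), and each unit of that mass contributes at least $1/4$ to $(p-m)\cdot W$. Adding the two bounds gives (3). The stated minimizer lies in the ball and makes the left side zero. □

**Lemma 2 (simulation).** *Given a circuit $F$ in $J$ variables and rationals $\tau\in(0,1/32]$ and $\kappa\in(0,1]$, one can construct in polynomial time a two-action instance with total-variation balls of radius $r$, a state $s_0$, a distribution $\rho'$, and rationals $k\in(0,\tau]$ and $\delta>0$ with the following properties. Put $\varepsilon=\gamma rk\kappa$.*

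*(a) For $\rho=[s_0]$ and for $\rho=\rho'$, robust Slater holds with margin $\gamma r/64$.*

*(b) For $\rho=[s_0]$, we have $D(\lambda)=\frac12+\gamma r\max\{kF(\lambda),(\|\lambda\|_1-8)/32\}$.*

*(c) For $\rho=\rho'$, every triple satisfying (S1) and (S2) has*
$$\big\|g(\pi,P)-\gamma r\big((1-y)kG+y\mathbf 1/32\big)\big\|_\infty\le\varepsilon$$
*for some $G\in\mathcal G_F(\lambda)$ and $y\in[0,1]$. If $F(\lambda)\ge0$ and $\|\lambda\|_1\le4$, one can take $y=0$.*

*Proof.* **States.** Rewards and costs depend on the state only. We specify both through the affine function
$$u_\lambda(s)=R(s)+\lambda\cdot(\mathbf 1-C(s)),$$
whose coefficients will lie in $[0,1]$. Set $c_j=\Gamma-\frac12$. Let $V(s)$ and $Z(s)$ be the expected discounted sums of $u_\lambda$ and of $\mathbf 1-C$ from $s$ under $(\pi,P)$. Then
$$\mathcal L=\rho\cdot V-\tfrac12\|\lambda\|_1,\qquad g=\rho\cdot Z-\tfrac12\mathbf 1.\tag{4}$$

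Put $B=(1+\sum_j\lambda_j)/2$. We use the following kinds of state. The two actions differ only at max states.

| state | $u_\lambda$ | nominal row |
|---|---|---|
| $\bot$ | $0$ | $[\bot]$ |
| $\top$ | $2B$ | $[\bot]$ |
| leaf with affine label $\ell$ | $B+\ell(\lambda)$ | $[\bot]$ |
| average state with law $q$ | $(1-\gamma r)B$ | $N(\top,q)$ |
| max state with children $x_1,x_2$ | $(1-\gamma r)B$ | $N(\top,[x_a])$ under action $a$ |
| min state with children $x_1\ne x_2$ | $(1-\gamma r)B$ | $N(x_1,[x_2])=N(x_2,[x_1])$ |

Every coefficient of a label, including its constant, has magnitude at most $1/4$. The last three kinds are *gates*, and the children of an average state are the support of its law. Children of gates are leaves or earlier gates.

Define $X=\ell(\lambda)$ at a leaf. At a gate, let $X$ be $\gamma r$ times the $q$-average, maximum, or minimum of $X$ over its children. Then $|X|\le B/2$.

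Set $W(\bot)=0$, $W(\top)=2B$, and $W=B+X$ elsewhere. Since $B\ge1/2$, we have $W\ge1/4$ outside $\bot$, and $W(\top)$ exceeds every other value by at least $1/4$. By Lemma 1, $W$ solves the robust Bellman equation for $u_\lambda$. It is therefore the optimal robust value. The same verification gives the robust value $V^\pi$ of any policy, with each maximum replaced by the average under $\pi$.

**Wiring.** Let the wires be $w_1,\dots,w_n=F$. Choose an integer $M\ge1/\tau$ that bounds $|\alpha|+|\alpha'|$ at every linear wire and four times the magnitude of every coefficient of an affine wire. Put $\nu=(\gamma r)^2/M$ and $k=\nu^n\le\tau$. Include a leaf labeled $0$. We create states $w_i^\pm$ with $X(w_i^\pm)=\pm\nu^iw_i(\lambda)$.

- If $w_i$ is affine, use leaves labeled $\pm\nu^iw_i$.
- If $w_i=\alpha w_a+\alpha'w_b$, use average states. The law of $w_i^\pm$ gives weight $|\alpha|\nu^{i-a}/(\gamma r)$ to $w_a^{\pm\operatorname{sgn}\alpha}$, and the analogous weight to the matching copy of $w_b$. These weights sum to at most one. The remainder goes to the zero leaf.
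- If $w_i=\max(w_a,w_b)$, first create four new average states with $X=\pm\nu^iw_a/(\gamma r)$ and $X=\pm\nu^iw_b/(\gamma r)$. For $w_a^\pm$ the required weight is $\nu^{i-a}/(\gamma r)^2\le1$, with the remainder on the zero leaf. Let $w_i^+$ be a max state over the two plus copies, and $w_i^-$ a min state over the two minus copies. For a min wire, exchange max and min.

Finally, $s_0$ is a max state over $w_n^+$ and a *safe* leaf labeled $(\sum_j\lambda_j-8)/32$. All numbers have polynomial length, and (4) gives (b).

**Slater margin.** Put $\theta=\varepsilon/(2\Gamma)\le\gamma r/64$ and $\rho'=(1-\theta)[s_0]+\theta\,\mathrm{Unif}(\mathcal S)$. Take a policy that selects the safe leaf at $s_0$. Every admissible row for that action leaves mass at least $r$ on $\top$ and the safe leaf together. Both have $Z_j\ge\frac12+\frac1{32}$, and $Z\ge0$ everywhere. Hence $Z_j(s_0)\ge\frac12+\gamma r/32$. Passing to $\rho'$ lowers this bound by at most $\theta$, which proves (a).

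**Local optimality.** Put
$$\tau_0=k\tau,\qquad\delta'=\frac{\gamma r\tau_0\varepsilon}{8\Gamma^2},\qquad\delta=\frac{\theta\delta'}{|\mathcal S|}.$$
Suppose (S1) and (S2) hold for $\rho'$. The vectors $W-V^\pi$ and $V-V^\pi$ are nonnegative, with $\rho'$-averages at most $\delta$. Their entries therefore lie in $[0,\delta']$, so $\|V-W\|_\infty\le\delta'$.

Define
$$Q(s,a)=u_\lambda(s)+\gamma\min_{p\in\mathcal P(s,a)}p\cdot W,\qquad e(s,a)=P(s,a)\cdot W-\min_{p\in\mathcal P(s,a)}p\cdot W,$$
and let $p_s=\sum_a\pi(a|s)P(s,a)$. We have $\sum_a\pi(a|s)Q(s,a)\ge V^\pi(s)\ge W(s)-\delta'$. We also have $u_\lambda(s)+\gamma p_s\cdot W\le V(s)+\delta'\le W(s)+2\delta'$. Thus
$$\sum_a\pi(a|s)\big(W(s)-Q(s,a)\big)\le\delta',\qquad\sum_a\pi(a|s)e(s,a)\le3\delta'/\gamma.\tag{5}$$

Call a child of a max or min state *active* if its value is within $\tau_0$ of the extremum. An *ideal row* at a gate has the form $rq_s+(1-r)[\bot]$. Here $q_s$ is the prescribed law at an average state, and any law on the active children otherwise. At a state that is not a gate, the ideal row is $[\bot]$. The ideal rows at each state form a convex set.

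Unless $a$ selects an inactive child, $P(s,a)$ is within distance $e(s,a)/\tau_0$ of an ideal row. There are three cases.

- If $s$ is not a gate, the mass outside $\bot$ is at most $4e(s,a)$.
- If $s$ is a min state with both children active, the row $m+(1-r)[\bot]$ of Lemma 1 is ideal. By (3) it is within $4e(s,a)$.
- Otherwise Lemma 1 applies with $\Delta>\tau_0$. Replacing $m$ by $rq$ adds distance $m(x)$, and (3) bounds the total by $e(s,a)/\tau_0$.

By (5), actions selecting an inactive child have probability at most $\delta'/(\gamma r\tau_0)$. So there are ideal rows $p'_s$ with
$$\mathrm{TV}(p_s,p_s')\le\frac{4\delta'}{\gamma r\tau_0}=\frac{\varepsilon}{2\Gamma^2}.$$
Let $Z'$ be the analogue of $Z$ for these rows. Both have entries in $[0,\Gamma]$. Subtracting their Bellman equations gives $\|Z-Z'\|_\infty\le\varepsilon/2$.

**Slopes.** Put $Y=Z'-\frac12\mathbf 1$. At a leaf, $Y=\nabla\ell$. At a gate, $Y(s)=\gamma r\,q_s\cdot Y$. If both children of $w_i^\pm$ are active, the corresponding input wires differ by at most $\gamma r\tau_0/\nu^i\le\tau$. Induction along Definition 2 now gives
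$$Y(w_i^\pm)\in\pm\nu^i\mathcal G_{w_i}(\lambda).$$
Hence $Y(s_0)=\gamma r((1-y)kG+y\mathbf 1/32)$ with $G\in\mathcal G_F(\lambda)$, where $y$ is the weight of the safe leaf. If $F\ge0$ and $\|\lambda\|_1\le4$, that leaf trails by at least $1/8>\tau_0$, so $y=0$. Finally, (4) gives $\|g-Y(s_0)\|_\infty\le\varepsilon/2+\theta\Gamma=\varepsilon$. □

### A.2 A circuit whose slopes follow a given gradient

**Reading a cell.** Call a wire *flat* at $\lambda$ if its slope set is $\{0\}$. Any wire formed from flat wires is flat. Fix an integer $m\ge1$, put $H=2^{1-m}$, and take $\tau<1$. For a wire $t_0$ with value in $[0,2]$, define
$$z_i=t_{i-1}-2^{1-i},\qquad t_i=\max(z_i,-z_i)\qquad(1\le i\le m+1).$$
By induction, $t_i$ is the distance from $t_0$ to the nearest odd multiple of $2^{1-i}$. The signs of $z_1,\dots,z_m$ label the $2^m$ cells of length $H$ bijectively, by a Gray code. The wire $d=t_{m+1}$ is the distance to the nearest cell midpoint, and $|z_i|\ge H/2-d$ for $i\le m$. Put
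$$b_i=\min\{1,\max\{0,\tfrac12+16z_i/H\}\}\in[0,1].$$

If $d\le3H/8$, the inner linear expression is at least $5/2$ or at most $-3/2$. The $b_i$ are then flat and equal the bits of the label. Any Boolean circuit can be applied to them using $\min$, $\max$, and $b\mapsto1-b$. Its wires always take values in $[0,1]$, and they are correct and flat when $d\le3H/8$.

**Lemma 3 (gradient circuit).** *Let $f$ be as in Section 3, with $f\ge1$ and $L\ge1$, and let $\kappa\in(0,1]$ be rational. In polynomial time one can construct a circuit $F$ and a rational $0<\tau\le\kappa/(1000L)$ such that, for all $\lambda\ge0$ and $G\in\mathcal G_F(\lambda)$:*

*(a) if $\lambda_j>1+\tau$, then $G_j\ge1$;*

*(b) if $\lambda\in[0,1+\tau]^2$ and $x=\min(\lambda,\mathbf 1)$, then $F(\lambda)\ge0$ and $G_j\ge\partial_jf(x)-2\kappa$. If also $\lambda_j<1-\tau$, then $G_j\le\partial_jf(x)+2\kappa$.*

*Proof.* Let $H$ be the largest power of two not exceeding $\kappa/(1000L)$, and put $\tau=H^2$. Until the last step, assume $\lambda\in[0,1+\tau]^2$.

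**Local planes.** For each offset $o\in\{0,1\}^2$ and each coordinate $j$, read the cell of $\lambda_j+o_jH/2$. Call its distance wire $d_{j,o_j}$. Then $d_{j,0}+d_{j,1}=H/2$, and both slope sets lie in $[-1,1]e_j$.

From the two labels, a Boolean circuit of polynomial size does the following. It computes the cell midpoints, subtracts $oH/2$, and projects onto $[0,1]^2$ to obtain a point $z$. It then outputs numbers $a_0,a_1,a_2$ in two's complement, each within $H^2$ of the corresponding coefficient of the affine map $\lambda\mapsto f(z)+\nabla f(z)\cdot(\lambda-z)$.

To multiply an output bit $b$ by $\lambda_j$, use
$$\max\{\min\{\lambda_j,6b-3\},-3b\}.$$
If $b\in\{0,1\}$ is flat, both comparisons have gap at least one. The value is then $b\lambda_j$ and the slope set is $\{be_j\}$. For any $b\in[0,1]$, the value lies in $[-3,3]$.

Linear combinations of these products and the bits of $a_0$ give a wire $T_o$. It satisfies $|T_o|\le M_0$ for a computable $M_0$ of polynomial length, whether or not the labels are read correctly.

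Call $o$ *valid* if both of its distances are at most $3H/8$. For valid $o$ we have $T_o=a_0+a_1\lambda_1+a_2\lambda_2$, with slope set $\{(a_1,a_2)\}$, and $\|z-x\|_\infty\le H/2$. Therefore
$$|T_o-f(x)|\le5H^2+\tfrac14LH^2+\sqrt2L\tau\le7LH^2,\qquad\|(a_1,a_2)-\nabla f(x)\|_\infty\le\kappa.\tag{6}$$
The three error terms come from rounding, Taylor's bound, and replacing $\lambda$ by $x$.

**Choosing a plane.** Put $K=16(M_0+1)/H$ and
$$F_o=T_o-\sum_{j=1}^2\Big(\kappa\,d_{j,o_j}+K\max\{0,\ d_{j,o_j}-5H/16\}\Big).$$
Let $F_*=\max_oF_o$, computed by a tree of depth two. Some offset $o^*$ has both distances at most $H/4$. By (6), $F_{o^*}\ge1/2$.

An invalid offset has $F_o\le M_0-KH/16=-1$. Now let $o$ be valid with some $d_{j,o_j}>9H/32$. That distance exceeds the corresponding distance of $o^*$ by more than $H/16$, and its other distance is no smaller than that of $o^*$. Thus
$$F_o\le F_{o^*}+14LH^2-\kappa H/16<F_{o^*}-2\tau.$$

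Only offsets within $2\tau$ of the maximum contribute to $\mathcal G_{F_*}$. Every contributing offset therefore has both distances at most $9H/32$. Its terms with coefficient $K$ are flat, because $H/32>\tau$. Together with (6), this gives
$$\mathcal G_{F_*}(\lambda)\subseteq\nabla f(x)+[-2\kappa,2\kappa]^2.$$

**The upper boundary.** Induction along the circuit gives a number $M_1$ of polynomial length with $\mathcal G_{F_*}(\lambda)\subseteq[-M_1,M_1]^2$ for every $\lambda$. Define
$$F=F_*+(M_1+1)\sum_j\max\{0,\lambda_j-1\}.$$
The $j$th added term contributes a nonnegative multiple of $e_j$ to each slope. The multiple is zero if $\lambda_j<1-\tau$, and it is $M_1+1$ if $\lambda_j>1+\tau$. Both claims follow. □

### A.3 Hardness of stationarity

*Proof of Theorem 1, hardness.* Take an instance of (2). We may assume $L\ge1$ and $\varepsilon_0\le1$. Adding $1+2L-f(0)$ to $f$ ensures $f\ge1$. Put $\kappa=\varepsilon_0/5$, apply Lemma 3, and then apply Lemma 2 with $\rho=\rho'$. Let $(\pi,P,\lambda)$ be $(\delta,\varepsilon)$-stationary, and take $G$ and $y$ from Lemma 2(c). Note that $\varepsilon\le k\le\tau\le1/32$.

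If $\lambda_j>1+\tau$, then $G_j\ge1$, so $g_j\ge\gamma rk-\varepsilon>\varepsilon$. This contradicts (S3). Hence $\lambda\in[0,1+\tau]^2$, we may take $y=0$, and
$$|g_j/(\gamma rk)-G_j|\le\kappa.$$

Put $x=\min(\lambda,\mathbf 1)$. Condition (S3) gives $g_j\ge-\varepsilon$ always, and $g_j\le\varepsilon$ when $\lambda_j>\varepsilon$. By Lemma 3(b),
$$\lambda_j<1-\tau\Rightarrow\partial_jf(x)\ge-4\kappa,\qquad\lambda_j>\varepsilon\Rightarrow\partial_jf(x)\le4\kappa.$$
Round $x_j$ to $0$ if $\lambda_j\le\varepsilon$, and to $1$ if $\lambda_j\ge1-\tau$. The gradient moves by at most $\sqrt2L\tau\le\kappa$. The rounded point satisfies (2). □

*Proof of Corollary 1.* In the instance above, shrink each uncertainty set as follows.

- A ball around $[\bot]$ becomes $\{[\bot]\}$.
- A ball around $N(\top,q)$ becomes $\{rq+(1-r)[\bot]\}$.
- The ball at a min state becomes the segment joining the rows $r[x_i]+(1-r)[\bot]$, $i=1,2$.

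The proof of Lemma 2 used only that each set lies in its ball and contains these rows. The reduction therefore remains valid.

Realize the smaller sets with actions $(a,b)\in\{1,2\}^2$ and a shift in $\{1,2\}$ that overwrites $b$. The first component selects the child at max states. The executed second component selects it at min states. Randomized state-dependent shifts generate exactly the kernels of the smaller sets. Mutual $\delta/2$-best responses imply (S1) and (S2), so an approximate equilibrium solves the hard instance. □

### A.4 Membership and algorithms

**Regularization.** Return to a general instance, and put $\beta=\delta/(2\Gamma)$. Consider the equations
$$Q(s,a)=R(s,a)-\lambda\cdot C(s,a)+\min_{p\in\mathcal P(s,a)}\Big\{\gamma p\cdot W+\tfrac\beta2\|p\|_2^2\Big\},$$
$$W(s)=\max_{x\in\Delta(\mathcal A)}\Big\{x\cdot Q(s,\cdot)-\tfrac\beta2\|x\|_2^2\Big\}.$$
They define a monotone $\gamma$-contraction. At its fixed point the optimizers $(\pi_\lambda,P_\lambda)$ are unique. Write $g_\lambda=g(\pi_\lambda,P_\lambda)$.

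Let $\mathcal L_\beta$ be $\mathcal L$ plus the expected discounted sum of the two quadratic terms. Then $|\mathcal L_\beta-\mathcal L|\le\beta\Gamma/2$. Iterating the Bellman inequalities shows that $(\pi_\lambda,P_\lambda)$ is a saddle point of $\mathcal L_\beta(\cdot,\cdot,\lambda)$. Call its value $D_\beta(\lambda)$. It follows that
$$\mathcal L(\pi,P_\lambda,\lambda)\le\mathcal L(\pi_\lambda,P,\lambda)+\delta/2\quad\text{for all }\pi,P.$$
So $(\pi_\lambda,P_\lambda,\lambda)$ satisfies (S1) and (S2) with tolerance $\delta/2$.

**Lemma 4 (smoothness).** *We have $\nabla D_\beta(\lambda)=g_\lambda$. This gradient is Lipschitz in the Euclidean norm with constant $\Lambda=J(|\mathcal S|+|\mathcal A|)\Gamma^3/\beta$. For rational $\lambda$, the quantities $D_\beta(\lambda)$, $g_\lambda$, $\pi_\lambda$, and $P_\lambda$ can be approximated to $b$ bits in time polynomial in $b$ and the lengths of $\lambda$ and the input. The computed policy and kernel are admissible.*

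*Proof.* Changing $\lambda$ by $h$ changes $W$ and $Q$ by at most $\Gamma\|h\|_1$ in each entry. The optimizers are Euclidean projections of $-\gamma W/\beta$ and $Q(s,\cdot)/\beta$. Their rows therefore move in $\ell_1$ by at most $|\mathcal S|\Gamma\|h\|_1/\beta$ and $|\mathcal A|\Gamma\|h\|_1/\beta$. Subtracting evaluation equations shows that each slack moves by at most $\Gamma^2$ times the sum of these bounds. This gives $\Lambda$.

The function $\mathcal L_\beta$ is affine in $\lambda$ with slope $g$. The saddle inequalities thus yield
$$h\cdot g(\pi_\lambda,P_{\lambda+h})\le D_\beta(\lambda+h)-D_\beta(\lambda)\le h\cdot g(\pi_{\lambda+h},P_\lambda).$$
Continuity of the optimizers identifies the gradient.

For the last claim, run value iteration with rounding. Each step solves rational convex quadratic programs exactly in polynomial time. The error contracts by the fixed factor $\gamma$, up to the rounding error. □

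**Reduction to a box.** Put
$$\eta=\tfrac12\min(\varepsilon,\xi),\qquad\bar\lambda=1+2(J+3)\Gamma/\xi,\qquad\Omega=[0,\bar\lambda]^J,\qquad\psi(\lambda)=\lambda-\Pi_\Omega(\lambda-g_\lambda),$$
where $\Pi_\Omega$ is the projection onto $\Omega$. We claim that it suffices to find $\lambda\in\Omega$ with
$$\|\psi(\lambda)\|_\infty\le\eta.\tag{7}$$

Indeed, $\psi_j=\max\{\min(\lambda_j,g_{\lambda,j}),\lambda_j-\bar\lambda\}$. So (7) gives $\min(\lambda_j,g_{\lambda,j})\le\eta$, and hence $\lambda_jg_{\lambda,j}\le\eta(\lambda_j+\Gamma)$. On the other hand, (1) and (S1) give $\lambda\cdot g_\lambda\ge\xi\|\lambda\|_1-2\Gamma-1$. Combining these bounds yields $\|\lambda\|_1\le\bar\lambda-1$. Thus $\lambda_j-\bar\lambda<-\eta$, which forces $\psi_j=\min(\lambda_j,g_{\lambda,j})$. The triple is $(\delta/2,\varepsilon/2)$-stationary, and Lemma 4 supplies a rational $(\delta,\varepsilon)$-stationary one.

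All searches below use Lemma 4 with polynomially many bits of precision.

*Proof of Theorem 2(b) and of membership in Theorem 1.* Let $\lambda^+=\Pi_\Omega(\lambda-g_\lambda/\Lambda)$. Since $\Lambda\ge1$, we have $\|\lambda^+-\lambda\|_\infty\ge\|\psi(\lambda)\|_\infty/\Lambda$. If (7) fails, the descent inequality gives
$$D_\beta(\lambda^+)\le D_\beta(\lambda)-\tfrac\Lambda2\|\lambda^+-\lambda\|_2^2\le D_\beta(\lambda)-\frac{\eta^2}{2\Lambda}.$$
The function $D_\beta$ varies by at most $J\Gamma\bar\lambda$ on $\Omega$. Round iterates and objective values to grids fine enough to retain half of this decrease. Descent then reaches (7) within $O(J\Gamma\bar\lambda\Lambda/\eta^2)$ steps, which proves Theorem 2(b).

The rounded step and objective also define a PLS instance, all of whose local optima satisfy (7). Moreover, (7) asks for an approximate fixed point of a Lipschitz self-map of a box that can be efficiently approximated. That task reduces to PPAD (Papadimitriou, 1994). Solving either of the two resulting instances suffices, so the problem reduces to PPAD ∩ PLS = CLS. □

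*Proof of Theorem 2(a).* For $J=1$, the function $\psi$ is $(2+\Lambda)$-Lipschitz and $\psi(0)\le0\le\psi(\bar\lambda)$. Bisect, evaluating $\psi$ within $\eta/4$ and stopping when the estimate has magnitude at most $\eta/2$. Until then every estimated sign is correct. The search stops after $O(\log(\Lambda\bar\lambda/\eta))$ steps. □

*Proof of Theorem 2(c).* Choose $T=O(\log(J\Lambda\bar\lambda/\eta))$ with $(2+J\Lambda)2^{-T}\bar\lambda\le\eta/2$. Put $\mu=\eta/(2T)$, $h_t=2^{-t}\bar\lambda$, $f_0=D_\beta$, and $x_{-1}=0$. We maintain that every minimizer of $f_t$ on $\Omega$ lies within $h_t$ of $x_{t-1}$ in the maximum norm.

In round $t=0,\dots,T-1$, search a grid in that part of $\Omega$ for a point $x_t$ with $f_t(x_t)\le\min_\Omega f_t+\mu h_t/2$. Then set
$$f_{t+1}=f_t+\mu\|\cdot-x_t\|_\infty.$$
Each $f_t$ is $(J\Gamma+1)$-Lipschitz in the maximum norm, so $O(J\Gamma/\mu)^J$ grid points suffice. A minimizer $z$ of $f_{t+1}$ satisfies
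$$f_t(z)+\mu\|z-x_t\|_\infty\le f_t(x_t)\le f_t(z)+\mu h_t/2.$$
Hence $\|z-x_t\|_\infty\le h_{t+1}$, which preserves the invariant.

Let $z$ minimize $f_T$. The accumulated penalty is $\eta/2$-Lipschitz. Moving along coordinate $j$ shows that $g_{z,j}\le\eta/2$ if $z_j>0$, and $g_{z,j}\ge-\eta/2$ if $z_j<\bar\lambda$. So $\|\psi(z)\|_\infty\le\eta/2$. The map $\psi$ is $(2+J\Lambda)$-Lipschitz in the maximum norm, so $x_{T-1}$ satisfies (7). □

*Proof of Theorem 2(d).* For $z\in\mathcal S$, let $P^z=(1-r)P^0+r[z]$. Let $U^\pi$ be the value of $R-\lambda\cdot C$ under $P^0$ with discount $\gamma(1-r)$. Substitution in the Bellman equation shows that the value of $\pi$ under $P^z$, with discount $\gamma$, is
$$U^\pi+\gamma r\Gamma\,U^\pi(z)\mathbf 1.\tag{8}$$
If $z$ minimizes $U^\pi$, then (8) also solves the robust evaluation equation. Hence $V^{\rm SL}(\pi,\lambda)=\min_z\mathcal L(\pi,P^z,\lambda)$.

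A policy that is greedy for the optimal value $U^*$ at every state maximizes (8) for all $z$ at once. Thus $D=\min_zD_z$, where $D_z$ is the dual function of the ordinary constrained MDP with kernel $P^z$. All these MDPs have the same greedy actions at a given $\lambda$.

Solve the $|\mathcal S|$ constrained MDPs by linear programming (Altman, 1999). They are feasible by robust Slater. Choose $z$ with the smallest optimal value, and let $(\pi,\lambda)$ be its primal–dual solution. Strong duality gives
$$D_z(\lambda)=\min_{z',\lambda'}D_{z'}(\lambda'),$$
so $D_z(\lambda)=D(\lambda)$.

The policy $\pi$ is greedy at every state that it visits under $P^z$. Make it greedy at the other states too, which leaves its occupation measure unchanged. Then $V^{\rm SL}(\pi,\lambda)=D(\lambda)=\mathcal L(\pi,P^z,\lambda)$, so (S1) and (S2) hold exactly. Feasibility and complementary slackness of the linear program give (S3) exactly. □

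### A.5 Hardness beyond stationarity

*Proof of Theorem 3.* Let $\varphi$ be a Boolean formula in $m$ variables. For $t\ge0$, read the cell of $\min(t,2)$ as in Appendix A.2, and form the circuit
$$\Phi(t)=1-2\min\big\{\varphi(b),\ \max\{0,1-4d/H\}\big\}\in[-1,1].$$
The second argument of the minimum is positive only where the bits are correct. So $\Phi\equiv1$ if $\varphi$ is unsatisfiable. Otherwise $\Phi=-1$ at the midpoint of each satisfying cell. In both parts we apply Lemma 2 with $\tau=1/32$, $\kappa=1$, and $\rho=[s_0]$.

**(a)** Take $J=1$ and
$$E=\max\{\min(1,2-\lambda),\min(1,\lambda)\},\qquad F=\max\{0,\min(\Phi(\lambda),E)\}.$$
The value of $E$ is $1$ for every $\lambda\ge0$.

Suppose $\varphi$ is satisfiable, and let $\lambda^*$ be the midpoint of a satisfying cell. Then $D(\lambda^*)=1/2$. Take a policy that enters the circuit at $s_0$ and selects $0$ at the outer maximum. It has $V^{\rm SL}(\pi,\cdot)\equiv1/2$, so $(\pi,\lambda^*)$ is a saddle point.

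Suppose $\varphi$ is unsatisfiable. Then $F\equiv1$, so $D\ge\frac12+\gamma rk$ everywhere. Let any policy $\pi$ select the first branch of $E$ with probability $y$. Under $\pi$, the plus copy of $E$ has unscaled value $y$ at $\lambda=0$ and $1-y$ at $\lambda=2$. The safe label is negative at both points. The recursion for $V^\pi$ in Lemma 2 gives
$$V^{\rm SL}(\pi,0)\le\tfrac12+\gamma rky,\qquad V^{\rm SL}(\pi,2)\le\tfrac12+\gamma rk(1-y).$$
Therefore $\inf_\lambda V^{\rm SL}(\pi,\lambda)\le\frac12+\gamma rk/2<\min D$ for every $\pi$, and no saddle point exists.

**(b)** Put $\sigma=\lambda_1+\lambda_2$. Replace each affine wire $a_0+a_1t$ of $\Phi$ by $a_0\sigma+2a_1\lambda_1$. All other operations are positively homogeneous. The new circuit therefore computes $F(\lambda)=\sigma\Phi(2\lambda_1/\sigma)$, with $F(0)=0$, and
$$D(\lambda)=\tfrac12+\gamma r\max\{kF(\lambda),(\sigma-8)/32\}.$$
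If $\varphi$ is unsatisfiable, then $F=\sigma$, and the origin is the only local minimizer.

Suppose $\varphi$ is satisfiable. Then $D$ decreases from the origin along a ray on which $\Phi=-1$, so any local minimizer $\lambda$ is nonzero. Assume that $kF(\lambda)>(\sigma-8)/32$. Then $\lambda$ locally minimizes $F$, and homogeneity forces $\Phi(2\lambda_1/\sigma)=0$. This happens only in a satisfying cell with $d=H/8$. Moving toward the midpoint of that cell makes $F$ negative, which is a contradiction.

Hence $(\sigma-8)/32\ge kF(\lambda)\ge-\sigma/32$, so $\sigma\ge4$. A point within distance $1$ of a local minimizer thus has $\ell_1$ norm at least $3$ if $\varphi$ is satisfiable, and at most $1$ otherwise. □
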